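# Minimax Rates for User-Level Locally Private Sparse Regression at Every Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Jia and Yang (2024) showed that $s$-sparse linear regression in dimension $d$ under user-level local differential privacy admits squared error $O(s^2\log^3 n/nm\varepsilon^2)$ when $n$ users hold $m$ samples each. Their theorem needs $n\varepsilon^2\gtrsim s^2\log n\log d$, and coefficients large enough for a single user to select them. We give upper and lower bounds for every value of the smallest nonzero coefficient $a$, including $a=0$. For $\varepsilon\le1$, they agree up to a constant factor and a constant rescaling of $a$. With $m\gtrsim s\log d$, the minimax risk is of order $s^2/nm\varepsilon^2$ for strong signals and $(s/m)\log(1+d/n\varepsilon^2)$ for weak ones. In high dimensions the transition occurs at $a^2\asymp\log(1+d/n\varepsilon^2)/m$. The protocol needs only $n\varepsilon^2\gtrsim s\log(dm)$, which is optimal. It runs in polynomial time, takes one bit from each user, and allows an unknown design covariance.

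## 1. Introduction

Under local differential privacy (LDP), people randomize their data before releasing it. This is expensive for sparse problems, whose error grows linearly in the ambient dimension (Duchi et al., 2018; Wang and Xu, 2019; Zhu et al., 2023). User-level LDP (ULDP) protects a person's entire collection of $m$ samples, and allows that person to analyze the collection before randomizing.

Ma et al. (2024) used this freedom to remove the dimension from the error of sparse regression. Write $N=n\varepsilon^2$. Their main result, Theorem 3.6, gives error $O(s^2\log^3 n/mN)$ if $N\gtrsim s^2\log n\log d$ and each user can name any given active variable with probability of order $1/s$. They obtain such selectors from a *beta-min* condition, meaning a lower bound $a$ on the magnitude of the nonzero coefficients. They leave open a tight lower bound and the case of small $m$.

This raises a question: *how strong must the signal be, and how many users are needed, for the dimension to disappear, and what is the best error otherwise?* We show that the answer is described by

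$$
\Phi(\kappa)=\frac{s^2}{mN}+\frac sm\log\Big(1+\frac dN\Big)\exp\Big\{-\frac Nd\big(e^{\kappa ma^2}-1\big)\Big\}. \tag{1}
$$

For $m\gtrsim s\log d$ and $N\gtrsim s\log(dm)$, the minimax risk lies between constant multiples of $\Phi(C)$ and $\Phi(c)$, for two constants $c<C$. Our contributions are the following.

- We improve the upper bound of Ma et al. in its rate and its hypotheses (Theorem 3.6). The expected error has no logarithmic overhead, the required number of users is linear in $s$, and no beta-min condition or local selector is required.
- We prove the corresponding lower bound (Theorem 2.2). It locates the signal strength at which the dimension disappears. The condition on the number of users is also necessary (Proposition 2.3).
- For coefficient vectors in the Euclidean unit ball, both bounds hold for every $m\ge2$, after truncation at 1. This covers users who hold fewer than $s$ samples.

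**Table 1.** Comparison for $m\gtrsim s\log d$ and $\varepsilon\le 1$, with $\Lambda=\log(ed/s)$. The first row uses Proposition 3.2(ii) of Ma et al. and holds with high probability. The other rows are expected risks.

| | Signal $ma^2$ | Users $N$ | Squared error |
|---|---|---|---|
| Ma et al. | $\gtrsim s\vee\log m\log d$ | $\gtrsim s^2\log n\log d$ | $O(s^2\log^3n/mN)$ |
| This paper | $\ge C\log(1+d\Lambda/N)$ | $\gtrsim s\log(dm)$ | $\Theta(s^2/mN)$ |
| This paper | $\le c\log(1+d/N)$ | $\gtrsim s\log(dm)$ | $\Theta\big(\frac sm\log(1+d/N)\big)$ |

Section 2 gives the model, earlier work and the lower bounds. Section 3 gives the protocol and the main theorem. The proofs are in the appendix.

## 2. ULDP Sparse Linear Regression

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$. The vector $v_J$ is the restriction of $v$ to $J$, padded with zeros when necessary. Throughout, $d\ge3$, $1\le s\le d$, $m\ge2$, $0<\varepsilon\le1$, $N=n\varepsilon^2$ and $\Lambda=\log(ed/s)$.

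User $i$ holds a data set $D_i$ of $m$ samples. All samples are independent copies of $(x,y)$, where

$$
y=x^\top\beta+\xi .
$$

Here $x$ and $\xi$ are centered and independent. For a known constant $K\ge2$, we assume $\|\xi\|_{\psi_2}\le K$ and $\|u^\top x\|_{\psi_2}\le K$ for all unit vectors $u$. The unknown covariance $\Sigma$ of $x$ has its eigenvalues in $[1/K,K]$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $K$.

For $0\le a\le1$, let

$$
\Omega_a=\{\beta\in\mathbb R^d:\ \|\beta\|_0\le s,\ \|\beta\|_\infty\le1,\ |\beta_j|\ge a\text{ whenever }\beta_j\ne0\}.
$$

With $C_0$ a sufficiently large constant, we consider two settings.

- **(A)** $\beta\in\Omega_a$ and $m\ge C_0s\log d$. This is the regime studied by Ma et al.
- **(B)** $\beta\in\Omega_a$ and $\|\beta\|\le1$, with $m$ arbitrary.

**Definition 2.1 (ULDP).** Users speak in turn. User $i$ draws a message from a law that depends on $D_i$, the earlier messages and public randomness. The protocol is $\varepsilon$-ULDP if replacing $D_i$ by any other data set changes each probability under this law by a factor of at most $e^\varepsilon$.

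The minimax risk $\mathcal R$ is the infimum, over $\varepsilon$-ULDP protocols and estimators $\widehat\beta$, of the supremum of $\mathbb E\|\widehat\beta-\beta\|^2$ over the setting in question.

### 2.2 Related Work

Girgis et al. (2022) and Bassily and Sun (2023) showed how concentration within a user reduces the privacy noise under ULDP. For sparse regression, the bound of Ma et al. (2024) is the best we know of. Zhang et al. (2026) quote it as the local benchmark and extend its selection-then-estimation strategy to the shuffle model, again under a beta-min condition.

The other closest work is Kent et al. (2024). They bound the ULDP risk of sparse mean estimation for bounded data up to logarithmic factors, without a beta-min condition. Transitions in the signal strength were studied by Ndaoud (2019) without privacy, and by Butucea et al. (2020) for support recovery under non-interactive item-level LDP.

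Our protocol combines several known ideas.

- Votes by machines that cannot individually find the support appear in Amiraz et al. (2021) and Fonseca and Nadler (2023), under communication constraints.
- Repeatedly discarding half of the candidates comes from median elimination (Even-Dar et al., 2006) and distilled sensing (Haupt et al., 2011). Acharya et al. (2022) used adaptive sensing for interactive sparse mean estimation.
- The outer loop is hard thresholding with relaxed sparsity (Jain et al., 2014). Wang and Xu (2019) and Zhu et al. (2023) used hard thresholding under LDP.

Our lower bound uses the orthogonality method of Acharya et al. (2023), as does that of Ma et al.

### 2.3 Minimax Lower Bound

**Theorem 2.2 (ULDP lower bound).** Let $N\ge s$. Assume $a\le1/2$ in setting (A), or $sa^2\le1/4$ in setting (B). Then, for an absolute constant $C$,

$$
\mathcal R\gtrsim 1\wedge\Phi(C).
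$$

The bound holds already for $x\sim\mathcal N(0,I_d)$ and Gaussian noise.

Ma et al. state the first term of (1) as a lower bound in a narrower range of parameters (their Theorem 2.4). The second term is the cost of missing active variables.

That term also shows that condition (i) of their Proposition 3.2, which allows $a\asymp m^{-1/2}$, cannot suffice with a fixed constant. Take $s=\varepsilon=1$ and $n\asymp\sqrt d\to\infty$. Our proof then gives error $\gtrsim\log d/m$ with probability bounded away from zero. This is why Table 1 uses their condition (ii).

The next statement specializes a Fano argument of Kent et al. to our model.

**Proposition 2.3 (Necessary number of users).** In setting (A) with $a\le1/2$, we have $\mathcal R\gtrsim se^{-CN/s}$. If $N\le cs\log(d/s)$, then $\mathcal R\gtrsim s$.

So when $m/\log d$ is large, even matching the error $O(s\log d/m)$ of one user's Lasso requires

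$$
N\gtrsim s\log(d/s)+s\log(m/\log d)\asymp s\log(dm).
$$

## 3. An Algorithm

The protocol does not try to recover the support in one attempt. It starts from a rough estimate and alternates two operations: finding $O(s)$ coordinates that include most of the large entries of the gradient, and taking a private gradient step on them. A variable missed in one iteration can be found in a later one.

We first symmetrize the noise. Each user replaces disjoint pairs of samples by their differences divided by $\sqrt2$. This preserves $\beta$ and $\Sigma$, and changes $m$ and $K$ by constant factors. In the construction and its analysis, we therefore assume that $\xi$ is symmetric. Put $\rho=1/(8K^2)$.

Every query goes to fresh users. A query with *budget* $M\ge1$ uses $\lceil M/\varepsilon^2\rceil\le 2M/\varepsilon^2$ users.

The basic query, $\mathtt{Mean}(v,B,M)$, is a variant of the mechanism of Duchi et al. (2018). Each user computes a vector $v\in\mathbb R^J$ and clips it to $\bar v=\mathrm{clip}_B(v)=(1\wedge B/\|v\|)v$. Given an independent public vector $w\sim\mathcal N(0,I_J)$, the user sends $z\in\{-1,1\}$ with

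$$
\mathbb E[z\mid v,w]=\tanh(\varepsilon/2)\,\frac{\|\bar v\|}{B}\,\mathrm{sign}(w^\top\bar v).
$$

The curator returns the average $\widehat\mu$ of the vectors $\sqrt{\pi/2}\,Bzw/\tanh(\varepsilon/2)$.

**Lemma 3.1.** $\mathtt{Mean}$ is $\varepsilon$-ULDP. With $\mu=\mathbb E\bar v$, for all $t>0$ and $p\ge2$,

$$
\Pr(|\widehat\mu_j-\mu_j|\ge t)\le2e^{-cMt^2/B^2},\qquad \|\widehat\mu-\mu\|_{L_p}\lesssim B\sqrt{p|J|/M}.
$$

### 3.1 Candidate Variable Selection

Given a public estimate $b$, put $\Delta=\beta-b$ and $g=\Sigma\Delta$. A user with samples $(x_h,y_h)_{h\le m}$ can compute

$$
G=\frac1m\sum_{h=1}^m x_h(y_h-x_h^\top b),\qquad \mathbb EG=g .
$$

**Lemma 3.2.** Let $\|\Delta\|\le3$. There is a constant $c_1>0$ such that, for $0<\theta\le1$, $J\subseteq[d]$ and $B>0$,

$$
\Pr(|G_j-g_j|\ge\theta/4)\le2e^{-c_1m\theta^2}, \tag{2}
$$

$$
\|\mathbb E\,\mathrm{clip}_B(G_J)-g_J\|\lesssim\|\Delta\|\,\frac{\|\Delta\|+\sqrt{|J|/m}}{B}. \tag{3}
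$$

The bias in (3) is proportional to the current error, so the iteration removes it. The clipping radius therefore needs no logarithmic inflation.

Define $q(\theta)=1/(e^{c_1m\theta^2}-1)$. Up to constants, this is the budget needed per null coordinate to screen at level $\theta$. When $m\theta^2$ is large, it is small because users rarely vote for null coordinates.

**Algorithm 1:** $\mathtt{Select}(b,r,\theta,p)$

1. Put $k=(3Kr/\theta)^2$, $q=q(\theta)$, $s_2=\lceil128(k+s)\rceil$ and $J_0=[d]$. If $k<1$, return $\emptyset$.
2. For $\ell=0,1,\dots$, let $d_\ell=|J_\ell|$. If $d_\ell\le s_2$, return $J_\ell$. Otherwise:
   - If $qd_\ell>k$, set $\eta_\ell=\rho/(4(\ell+1)^2)$ and $d_{\ell+1}=s_2\vee\lfloor d_\ell/2\rfloor$. If not, set $\eta_\ell=\rho/2$ and $d_{\ell+1}=s_2$.
   - For $j\in J_\ell$, users set $v_j=\mathbf 1\{|G_j|\ge\theta/2\}$ if $c_1m\theta^2\ge3$, and $v_j=G_j/\theta$ otherwise.
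   - Compute $\widehat\mu=\mathtt{Mean}(v,B_\ell,M_\ell)$, where
   $$B_\ell=C_3\frac{\sqrt{k+qd_\ell}}{\eta_\ell},\qquad M_\ell=C_4B_\ell^2\Big(p\log\frac{2K}{\eta_\ell}+\log\frac{d_\ell}{d_{\ell+1}}\Big).$$
   - Let $J_{\ell+1}$ consist of the $d_{\ell+1}$ indices with the largest $|\widehat\mu_j|$.

**Proposition 3.3.** Let $0<r,\theta\le1$ and $p\ge2$. For suitable constants $C_3,C_4$, Algorithm 1 returns a set $V$ with $|V|\le s_2$, using budget

$$
O\big(pd\,q(\theta)+(r/\theta)^2(p+\Lambda)\big).
$$

If $\|\Delta\|\le3r$, then $H=\{j:|g_j|\ge\theta\}$ satisfies $\|g_{H\setminus V}\|_{L_p}\le\rho\|\Delta\|$.

### 3.2 Coefficient Estimation

#### 3.2.1 An Initial Estimate

We start from an approximate coordinatewise median of the users' Lasso estimates. Each user votes with an entire support, rather than with one sampled index. The vote vector has norm at most $\sqrt s$, which makes the number of users linear in $s$. Medians on the elected coordinates are then found by noisy binary search, as in Aamand et al. (2025).

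**Proposition 3.4.** There is a constant $C_2$ with the following property. Let $\beta\in\Omega_0$, $m\ge C_2s\log d$ and $0<\zeta<1$. An $\varepsilon$-ULDP protocol with budget $O(s\log(dm/\zeta))$ returns a vector $b_0$ with $\|b_0\|_0\le3s$ and $\|b_0\|_\infty\le2$. With probability at least $1-\zeta$,

$$
\|b_0-\beta\|^2\le C_2s\log d/m .
$$

#### 3.2.2 A Multi-round Protocol

Let $s_1=\lceil s(1+\rho^{-2})\rceil$. One iteration takes an estimate $b$, a ball with center $b^\circ$ and radius $r$, an accuracy $\delta$, and a moment order $p$.

**Algorithm 2:** $\mathtt{Update}(b,b^\circ,r,\delta,p)$

1. Put $\theta=\rho(a\vee\delta/\sqrt s)$, $V=\mathtt{Select}(b,r,\theta,p)$ and $U=V\cup\mathrm{supp}(b)$.
2. Compute $\widehat g=\mathtt{Mean}(G_U,B,C_6psB^2/\delta^2)$, where $B=C_5(r+\sqrt{s/m})$.
3. Project $b+\widehat g/K$ onto the ball. Keep the $s_1$ entries of largest magnitude, and return the result $b^+$.

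**Proposition 3.5.** Let $b,b^\circ$ be $s_1$-sparse, $p\ge2$, and $0<\delta\le r\le1\wedge(\delta\vee a\sqrt s)$. For suitable constants $C_5,C_6$, the following hold.

(i) We always have $\|b^+-b^\circ\|\le2r$. The budget is at most a constant times

$$
\frac{ps(r^2+s/m)}{\delta^2}+pd\,q(\theta)+\frac{r^2}{\theta^2}(p+\Lambda). \tag{4}
$$

(ii) If $\beta\in\Omega_a$, $\|\beta-b^\circ\|\le r$ and $\|b-b^\circ\|\le2r$, then

$$
\|b^+-\beta\|_{L_p}\le(1-5\rho)\|b-\beta\|+2\rho\delta. \tag{5}
$$

When $\delta\ge a\sqrt s$, part (ii) only requires $\beta\in\Omega_0$.

The full protocol has two phases. The first shrinks the ball, using high moments to make costly early failures rare. The second keeps the ball fixed and contracts in mean square, which is cheaper per iteration.

Let $N_0=N/C_*$ for a large constant $C_*$, and let $\gamma=c_1\rho^2/2$. Define

$$
L=1\vee\frac{N_0}d\big(e^{\gamma ma^2}-1\big),\qquad
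\bar a^2=\frac{\log(1+Ld/N_0)}{\gamma m},\qquad
\delta_*^2=\frac{s^2}{mN_0}+s\bar a^2e^{1-L}.
$$

**Algorithm 3:** ULDP sparse regression

1. If $m\ge C_2s\log d$, obtain $b_0$ from Proposition 3.4 with $\zeta=1/(mN_0)$. Otherwise set $b_0=0$.
2. Put $\delta_0^2=1\wedge(C_2s\log d/m)$ and $\delta_t=(1-\rho)^t\delta_0$. Let $T$ be the first $t\ge0$ with $\delta_t\le\delta_*$. Let $t_0$ be the first $t\ge0$ such that $t=T$ or $\delta_t^2\le s(a^2\wedge m^{-1})$.
3. For $0\le t<t_0$, set $b_{t+1}=\mathtt{Update}(b_t,b_t,\delta_t,\delta_t,2(T-t))$.
4. For $t_0\le t<T$, set $b_{t+1}=\mathtt{Update}(b_t,b_{t_0},\delta_{t_0},\delta_t,2)$.
5. Return $\widehat\beta=b_T$.

**Theorem 3.6 (Main result).** In setting (A) or (B), suppose $n\varepsilon^2\ge C_0s\log(dm)$.

(i) Algorithm 3 is $\varepsilon$-ULDP, uses at most $n$ users, takes one bit from each, and runs in polynomial time.

(ii) For a constant $c>0$,

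$$
\mathbb E\|\widehat\beta-\beta\|^2\lesssim1\wedge\Phi(c).
$$

(iii) If the algorithm is run with a value $a$ for which $\beta$ violates the beta-min condition, its risk is still $O(\Phi(c)+sa^2)$.

**Corollary 3.7 (Minimax rates).** In setting (A), let $a\le1/2$ and $N\ge C_0s\log(dm)$.

(i) If $ma^2\ge C\log(1+d\Lambda/N)$, then $\mathcal R\asymp\dfrac{s^2}{nm\varepsilon^2}$.

(ii) If $ma^2\le c\log(1+d/N)$, then $\mathcal R\asymp\dfrac sm\log\Big(1+\dfrac d{n\varepsilon^2}\Big)$.

(iii) If $N\le d/\Lambda$, these two thresholds have the same order. One protocol, which is not told $a$, then attains both rates.

In the range of (iii), multiplying the signal by a constant reduces the risk by a factor of order $(N/s)\log(1+d/N)$. The threshold can be far below the level $ma^2\asymp\log d$ needed for selection by a single user. For example, if $N=d/\log d$, it is $ma^2\asymp\log\log d$.

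Ma et al. state their bound with probability $1-O(n^{-2})$. For that confidence, run Algorithm 3 on $O(\log n)$ disjoint groups and take a metric median of the outputs (Hsu and Sabato, 2016). This replaces $N$ by a constant multiple of $N/\log n$ in the hypotheses and the bound. The strong-signal error is then $O(s^2\log n/mN)$.

### 3.3 Extension to Sparse Mean Estimation

The upper bound uses the regression model only through Lemma 3.2 and the local initial estimate. Both have analogues in a location model.

**Theorem 3.8.** Suppose each sample is $x=\beta+\xi\in\mathbb R^d$, where $\xi$ and $-\xi$ have the same law and $\|u^\top\xi\|_{\psi_2}\le K$ for all unit $u$. Then Theorems 2.2 and 3.6 and Corollary 3.7 hold for estimating $\beta$.

## 4. Discussion

The bounds identify when multiple samples per user remove the dimension from the error, and give the optimal error for weaker signals. They do not determine the constant multiplying $ma^2$ in (1). Inside the transition window, they therefore match only after rescaling $a$.

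The protocol uses $O(\log m+\log d\log N)$ rounds, compared with $\log d+2$ in Ma et al. We do not know the fewest rounds needed for these rates. We also do not treat growing $\varepsilon$, or the case where both $m\ll s\log d$ and $\|\beta\|\gg1$. The constants are not optimized, and we report no experiments.

## References

- Aamand, A., Boninsegna, F., Gentle, A., Imola, J., Pagh, R. (2025). Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990.
- Acharya, J., Canonne, C., Sun, Z., Tyagi, H. (2022). The role of interactivity in structured estimation. arXiv:2203.06870.
- Acharya, J., Canonne, C., Sun, Z., Tyagi, H. (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*.
- Amiraz, C., Krauthgamer, R., Nadler, B. (2021). Distributed sparse normal means estimation with sublinear communication. arXiv:2102.03060.
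- Bassily, R., Sun, Z. (2023). User-level private stochastic convex optimization with optimal rates. *ICML*.
- Butucea, C., Dubois, A., Saumard, A. (2020). Phase transitions for support recovery under local differential privacy. arXiv:2011.14881.
- Duchi, J., Jordan, M., Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA*.
- Even-Dar, E., Mannor, S., Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Fonseca, R., Nadler, B. (2023). Distributed sparse linear regression under communication constraints. arXiv:2301.04022.
- Girgis, A., Data, D., Diggavi, S. (2022). Distributed user-level private mean estimation. *ISIT*.
- Gretta, L., Price, E. (2023). Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.
- Haupt, J., Castro, R., Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory*.
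- Hsu, D., Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- Jain, P., Tewari, A., Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.
- Kent, A., Berrett, T., Yu, Y. (2024). Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923, revised 2026.
- Ma, Y., Jia, K., Yang, H. (2024). Better locally private sparse estimation given multiple samples per user. *ICML*. arXiv:2408.04313.
- Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. *ALT*.
- Rudelson, M., Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory*.
- Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Wang, D., Xu, J. (2019). On sparse linear regression in the local differential privacy model. *ICML*.
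- Zhang, Y., Tuo, J., Ding, M., Ma, Y., Wang, D. (2026). On the limits of sparse linear model with shuffled differential privacy. arXiv:2610.32822.
- Zhu, L., Ding, M., Aggarwal, V., Xu, J., Wang, D. (2023). Improved analysis of sparse linear regression in local differential privacy model. arXiv:2310.07367.

## Appendix A. Minimax Lower Bound

We repeatedly use the convexity inequality

$$
\lambda(e^u-1)\le e^{\lambda u}-1\qquad(\lambda\ge1,\ u\ge0). \tag{6}
$$

**Lemma A.1.** Fix an $\varepsilon$-ULDP protocol. Let $Q_j$ be the law of its transcript when every user's data set has law $P_j$. There is an absolute constant $C_1\ge1$ such that $\mathrm{KL}(Q_0\|Q_j)\le C_1N$. If, in addition, the functions $\phi_j=dP_j/dP_0-1$ are orthogonal in $L_2(P_0)$ and $\mathbb E_0\phi_j^2\le\chi$, then

$$
\sum_j\mathrm{KL}(Q_0\|Q_j)\le C_1N\chi .
$$

*Proof.* Include the public randomness in the transcript $u$. Relative to its law under fixed reference data, $u$ has conditional density $\prod_if_i(u,D_i)$, where $e^{-\varepsilon}\le f_i\le e^\varepsilon$. Put

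$$
w_{ij}(u)=\frac{\mathbb E_{D\sim P_j}f_i(u,D)}{\mathbb E_{D\sim P_0}f_i(u,D)}-1\in[e^{-2\varepsilon}-1,\ e^{2\varepsilon}-1].
$$

Then $dQ_j/dQ_0=\prod_i(1+w_{ij})$. Also $\mathbb E_{Q_0}w_{ij}=0$, since $(1+w_{ij})Q_0$ is the transcript law when only user $i$ draws from $P_j$. On this range, $-\log(1+w)\le-w+Cw^2$. Hence

$$
\mathrm{KL}(Q_0\|Q_j)\le C\sum_i\mathbb E_{Q_0}w_{ij}^2 ,
$$

which proves the first claim.

For the second, write $w_{ij}=\mathbb E_0[\phi_j(f_i/\mathbb E_0f_i-1)]$. Bessel's inequality gives $\sum_jw_{ij}^2\le\chi(e^{2\varepsilon}-1)^2$ for each $u$. ∎

**Proof of Theorem 2.2.** Fix $\beta^0\in\mathbb R^d$ and $\theta>0$ with $s\theta^2\le1/4$. For $|S|\le s$, let $P_S$ be the law of $m$ samples with

$$
x\sim\mathcal N(0,I_d),\qquad\beta=\beta^0+\theta\mathbf 1_S,\qquad\xi\sim\mathcal N(0,1-\theta^2|S|).
$$

The noise variance is chosen to make the likelihood ratios orthogonal. To see this, fix $S$ with $|S|<s$ and consider the residual $R=y-x^\top(\beta^0+\theta\mathbf 1_S)$. Under $P_S$, it is independent of $x$. Under $P_{S\cup\{j\}}$ with $j\notin S$, the pair $(x_j,R)$ has the same marginals and is independent of the other coordinates. It is Gaussian with squared correlation $\tau=\theta^2/(1-\theta^2|S|)\le4\theta^2/3\le1/3$.

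Thus $dP_{S\cup\{j\}}/dP_S$ depends only on column $j$ of the design and on the residuals. Given the residuals, these ratios are independent under $P_S$ and have mean one. Their second moment is $(1-\tau)^{-m}\le e^{2m\theta^2}$. Lemma A.1 yields

$$
\sum_{j\notin S}\mathrm{KL}(Q_S\|Q_{S\cup\{j\}})\le C_1N\chi,\qquad\chi=e^{2m\theta^2}-1. \tag{7}
$$

*The first term.* Take $\beta^0=a\mathbf 1_{[s]}$, $S\subseteq[s]$, and $\theta^2=c'\min\{s/(mN),1/s\}$ with $c'=1/(16C_1)$. These parameters belong to the class in either setting, and $\chi\le4m\theta^2$.

By (7), the average divergence over the $s2^{s-1}$ edges of the cube is at most $2C_1N\chi/s\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Assouad's lemma gives

$$
\mathcal R\gtrsim s\theta^2\gtrsim1\wedge\frac{s^2}{mN}.
$$

*The second term.* Put $C=20C_1$. In two cases the second term of $\Phi(C)$ is dominated by the first.

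- If $d<9s$, it is at most $sd/(mN)\le9s^2/(mN)$.
- If $sa^2>1/4$, we are in setting (A), so $ma^2\ge\log d$. The term is then at most $sde^{1-d}/(mN)\le s/(mN)$.

We may therefore assume $d\ge9s$ and $sa^2\le1/4$. Take $\beta^0=0$ and $\theta\ge a$. Let $\widehat S$ index the $s$ largest entries of an estimator $\widehat\beta$. Then $\theta\mathbf 1_{\widehat S}$ is a nearest point to $\widehat\beta$ among the vectors $\theta\mathbf 1_S$ with $|S|=s$. For all such $S$,

$$
\|\widehat\beta-\theta\mathbf 1_S\|^2\ge\tfrac12\theta^2|S\setminus\widehat S|.
$$

Fix $S'$ of size $s-1$. There are at least $8d/9\ge8s$ indices $j\notin S'$. At most $2s$ of them have $Q_{S'}(j\in\widehat S)>1/2$. By (7), at most a quarter have $\mathrm{KL}(Q_{S'}\|Q_{S'\cup\{j\}})>5C_1N\chi/d$.

For the remaining indices, which make up at least half, use $\mathrm{KL}(Q\|Q')\ge Q(E)\log(1/Q'(E))-\log2$. It gives

$$
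Q_{S'\cup\{j\}}(j\notin\widehat S)\ge\tfrac14e^{-10C_1N\chi/d}.
$$

Averaging over $(S',j)$ shows that $\mathbb E|S\setminus\widehat S|\ge(s/8)e^{-10C_1N\chi/d}$ for a uniform $S$ of size $s$. By (6),

$$
\mathcal R\gtrsim s\theta^2\exp\Big\{-\frac Nd\big(e^{Cm\theta^2}-1\big)\Big\}.
$$

Let $\theta_0^2=\log(1+d/N)/(Cm)$, the value at which the exponent equals $-1$. If $s\theta_0^2>1/4$, take $\theta^2=1/(4s)$ to obtain $\mathcal R\gtrsim1$. Otherwise take $\theta=a\vee\theta_0$, which gives a constant multiple of the second term of $\Phi(C)$. ∎

**Proof of Proposition 2.3.** For an integer $h\ge16$, the Gilbert–Varshamov argument gives at least $h^s/(2^sh^{s/2})\ge h^{s/4}$ words in $[h]^s$ at pairwise Hamming distance at least $s/2$. Associate the words with regression models having standard Gaussian design and noise. By Lemma A.1 and Fano's inequality, identifying the word fails with probability at least $1/2$ whenever $s\log h\ge C'(N+1)$.

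First map the letters to $h$ equally spaced points of $[1/2,1]$, on a fixed support. The squared separation is at least $s/(8h^2)$. Choosing $\log h\asymp1+N/s$ proves the first claim.

Next take $h=\lfloor d/s\rfloor$, and let each letter specify the position of a single 1 in a block of $h$ coordinates. The squared separation is at least $s$. This proves the second claim when $d/s$ exceeds a large constant. For bounded $d/s$, it follows from the first claim. ∎

## Appendix B. Candidate Variable Selection

**Proof of Lemma 3.1.** Both values of $z$ have probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$, which proves privacy.

For $\bar v\ne0$, we have $\mathbb E_w[\mathrm{sign}(w^\top\bar v)w]=\sqrt{2/\pi}\,\bar v/\|\bar v\|$. Each summand therefore has mean $\mu$. Its $j$th coordinate is bounded in magnitude by $CB|w_j|/\varepsilon$. Independence gives $\|\widehat\mu_j-\mu_j\|_{\psi_2}\lesssim B/\sqrt M$, and the tail bound follows.

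The moment bound follows from Minkowski's inequality, which gives $\|\widehat\mu-\mu\|_{L_p}^2\le\sum_j\|\widehat\mu_j-\mu_j\|_{L_p}^2$. ∎

**Proof of Lemma 3.2.** The variable $x_j(x^\top\Delta+\xi)$ has sub-exponential norm at most $4K^2$, so Bernstein's inequality gives (2).

For (3), write $G_J=A+W$, where

$$
A=\frac1m\sum_h(x_h)_J\,x_h^\top\Delta,\qquad W=\frac1m\sum_h(x_h)_J\,\xi_h .
$$

The function $\omega(v)=1\wedge B/\|v\|$ is $1/B$-Lipschitz, and $\omega(0)=1$. Since $W$ is symmetric, $\mathbb E[\omega(W)W]=0$. The bias therefore equals

$$
\mathbb E[(\omega(G_J)-1)A]+\mathbb E[(\omega(A+W)-\omega(W))W].
$$

By Cauchy–Schwarz, its inner product with a unit vector $u$ is at most

$$
B^{-1}\big(\|G_J\|_{L_2}\|u^\top A\|_{L_2}+\|A\|_{L_2}\|u^\top W\|_{L_2}\big).
$$

The moment assumptions give $\|u^\top A\|_{L_2}\lesssim\|\Delta\|$, and hence $\|A\|_{L_2}\lesssim\sqrt{|J|}\,\|\Delta\|$. They also give $\|u^\top W\|_{L_2}\lesssim m^{-1/2}$ and $\|G_J\|_{L_2}\lesssim\|\Delta\|+\sqrt{|J|/m}$. Substitution proves (3). ∎

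**Proof of Proposition 3.3.**

*Budget.* The sizes $d_\ell$ are deterministic, and every executed round has $d_\ell\le2^{-\ell}d$. The rounds with $qd_\ell>k$ have $d_\ell/d_{\ell+1}\le3$. Together they cost

$$
O\Big(pqd\sum_{\ell\ge0}2^{-\ell}(\ell+1)^4\log(\ell+2)\Big)=O(pqd).
$$

There is at most one other round, and it costs $O(k(p+\Lambda))$. Also $\sum_\ell\eta_\ell\le\rho(\pi^2/24+1/2)\le\rho$.

*Means in one round.* Assume $\|\Delta\|\le3r$, so that $\|g\|\le K\|\Delta\|\le\theta\sqrt k$. If $k<1$, then $H$ is empty and we are done.

Otherwise condition on $J=J_\ell$, and let $\mu=\mathbb E\,\mathrm{clip}_{B_\ell}(v)$. We claim that

$$
\#\{j\in J:|\mu_j|>1/4\}\le64k,\qquad
\sum_{j\in H\cap J:\,|\mu_j|<3/4}g_j^2\le\frac{\eta_\ell^2\|\Delta\|^2}4. \tag{8}
$$

Suppose first that $c_1m\theta^2\ge3$. At most $16k$ indices have $|g_j|>\theta/4$. By (2), all other indices have $0\le\mu_j\le\mathbb Ev_j\le\min\{1/8,2q\}$. Thus $\mathbb E\|v\|^2\le16k+2qd_\ell$. For large $C_3$, Markov's inequality shows that clipping occurs with probability at most $1/8$. For $j\in H\cap J$, (2) gives $\mathbb Ev_j\ge7/8$, so $\mu_j\ge3/4$. This proves (8).

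Now suppose that $c_1m\theta^2<3$. Then $1/(m\theta^2)\lesssim q$, and $\theta\mu=\mathbb E\,\mathrm{clip}_{\theta B_\ell}(G_J)$. For large $C_3$, (3) gives

$$
\|\theta\mu-g_J\|\le\eta_\ell\|\Delta\|/8 .
$$

In particular $\|\mu\|^2\le4k$, which proves the first part of (8). Each index in the second part has $|g_j-\theta\mu_j|\ge|g_j|/4$, which proves that part.

*Loss in one round.* Call $j$ inaccurate if $|\widehat\mu_j-\mu_j|\ge1/4$. By Lemma 3.1, this has probability at most $\pi_\ell=2e^{-cM_\ell/B_\ell^2}$.

Suppose an accurate index with $|\mu_j|\ge3/4$ is discarded. Then all $d_{\ell+1}$ retained indices have $|\widehat\mu_i|>1/2$. Since $64k\le d_{\ell+1}/2$, (8) shows that at least $d_{\ell+1}/2$ of them are inaccurate.

By Markov's inequality, any fixed index with $|\mu_j|\ge3/4$ is therefore discarded with probability at most

$$
\pi_\ell\,(1+2d_\ell/d_{\ell+1})\le(\eta_\ell/2K)^p,
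$$

provided $C_4$ is large. Minkowski's inequality in $L_{p/2}$ gives

$$
\Big\|\sum_{j\in J:\,|\mu_j|\ge3/4}g_j^2\,\mathbf 1\{j\notin J_{\ell+1}\}\Big\|_{L_{p/2}}
\le\|g\|^2\Big(\frac{\eta_\ell}{2K}\Big)^2\le\frac{\eta_\ell^2\|\Delta\|^2}4 .
$$

Together with (8), this gives $\|g_{H\cap(J_\ell\setminus J_{\ell+1})}\|_{L_p}\le\eta_\ell\|\Delta\|$. Summing over $\ell$ completes the proof. ∎

## Appendix C. Coefficient Estimation

### C.1 The Initial Estimate

We use two published results.

**Lasso.** In our model, if $m\ge Cs\log d$, the Lasso with a suitable penalty of order $\sqrt{\log d/m}$ has squared error $O(s\log d/m)$ with probability at least $0.95$. This is Theorem 7.13 of Wainwright (2019). Its restricted eigenvalue condition holds for sub-Gaussian designs by Rudelson and Zhou (2013), and its noise condition follows from Bernstein's inequality.

**Noisy binary search** (Gretta and Price, 2023, Theorem 1.1). Consider coins with nondecreasing heads probabilities $p_1,\dots,p_h$, where $p_1<1/2<p_h$. With $O(\log(h/\zeta))$ adaptive flips, a polynomial-time algorithm finds an index $i$ with $p_i<0.7$ and $p_{i+1}>0.3$, with probability at least $1-\zeta$.

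**Proof of Proposition 3.4.** Each user projects the local Lasso estimate onto $\Omega_0$, which at most doubles its distance to $\beta$. Call the result $\widetilde\beta$. On an event $E$ of probability at least $0.95$, we have $\|\widetilde\beta-\beta\|^2\le Cs\log d/m$.

*Voting.* Apply $\mathtt{Mean}$ to the indicator of $\mathrm{supp}(\widetilde\beta)$, with $B=\sqrt s$ and budget $O(s\log(d/\zeta))$. No clipping occurs. With probability at least $1-\zeta/2$, every $\mu_j=\Pr(\widetilde\beta_j\ne0)$ is estimated to within $1/8$.

Let $U=\{j:\widehat\mu_j\ge1/2\}$. Since $\sum_j\mu_j\le s$, on this event $|U|\le3s$. Moreover, $\Pr(\widetilde\beta_j=0)\ge3/8$ for $j\notin U$. Set $b_{0,j}=0$ outside $U$. If $|U|>3s$, return the zero vector.

*Medians.* For $j\in U$, let $F_j$ be the distribution function of $\widetilde\beta_j$, and put $z_i=-1+i/m$ for $-1\le i\le2m$. To flip coin $i$, take the majority of $\lceil C/\varepsilon^2\rceil$ fresh $\varepsilon$-randomized responses to the question whether $\widetilde\beta_j\le z_i$.

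The heads probability is increasing in $F_j(z_i)$. It exceeds $0.7$ if $F_j(z_i)\ge3/4$, and is below $0.3$ if $F_j(z_i)\le1/4$. Noisy binary search with failure probability $\zeta/(6s)$ thus finds $i$ with $F_j(z_i)<3/4$ and $F_j(z_{i+1})>1/4$. Set $b_{0,j}=z_i$. The total budget is $O(s\log(dm/\zeta))$.

*Error.* Fix an outcome in which all these steps succeed, and put

$$
e_j=\big(|b_{0,j}-\beta_j|-m^{-1}\mathbf 1\{j\in U\}\big)_+ .
$$

For an independent copy of $\widetilde\beta$, the preceding inequalities give $\Pr(|\widetilde\beta_j-\beta_j|\ge e_j)\ge1/4$ for every $j$. Intersecting with $E$ leaves probability at least $1/5$. Hence

$$
\tfrac15\sum_je_j^2\le\mathbb E\big[\|\widetilde\beta-\beta\|^2\mathbf 1_E\big]\le Cs\log d/m .
$$

Finally, $\|b_0-\beta\|^2\le2\sum_je_j^2+6s/m^2$. ∎

### C.2 One Iteration

**Proof of Proposition 3.5.** Let $v=b+\widehat g/K$, and let $v'$ be its projection onto the ball.

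(i) The vector $b^+$ is a nearest $s_1$-sparse vector to $v'$. Therefore $\|b^+-v'\|\le\|b^\circ-v'\|\le r$, and $\|b^+-b^\circ\|\le2r$. The budget follows from Proposition 3.3 and step 2 of the algorithm.

(ii) We have $\|\Delta\|\le3r$. Also $r^2/\theta^2\le s/\rho^2$, so $|U|\lesssim s$. Choose $C_5$ large in (3), and then $C_6$ large in Lemma 3.1. Conditionally on $U$,

$$
\|\widehat g-g_U\|_{L_p}\le\rho\|\Delta\|+\rho\delta. \tag{9}
$$

Let $S=\mathrm{supp}(\beta)$ and $Z=S\setminus U$. Since $b$ vanishes on $Z$, we have $a\sqrt{|Z|}\le\|\Delta\|$. Together with $|Z|\le s$, this gives $\theta\sqrt{|Z|}\le\rho(\|\Delta\|+\delta)$. If $\delta\ge a\sqrt s$, this last bound holds without the beta-min condition. Proposition 3.3 now gives

$$
\|g_Z\|_{L_p}\le\|g_{H\setminus V}\|_{L_p}+\rho(\|\Delta\|+\delta)\le2\rho\|\Delta\|+\rho\delta. \tag{10}
$$

Since $\Delta$ is supported on $U\cup Z$,

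$$
\beta-v=(\Delta-g/K)_{U\cup Z}+g_Z/K-(\widehat g-g_U)/K .
$$

The operator norm of $I-\Sigma/K$ is at most $1-K^{-2}=1-8\rho$. Using (9), (10) and $K\ge2$, we obtain

$$
\|v-\beta\|_{L_p}\le(1-6\rho)\|\Delta\|+\rho\delta .
$$

The ball contains $\beta$, so $v'$ satisfies the same bound.

If $s_1\ge d$, then $b^+=v'$ and we are done. Otherwise let $F$ be the set of retained indices. Then $b^+-\beta=(v'-\beta)_{F\cup S}-v'_{S\setminus F}$, and

$$
\|v'_{S\setminus F}\|^2\le\frac s{s_1-s}\|v'_{F\setminus S}\|^2\le\rho^2\|v'-\beta\|^2 .
$$

Thus $\|b^+-\beta\|\le(1+\rho)\|v'-\beta\|$, which proves (5). ∎

### C.3 Proof of Theorem 3.6

Take $C_0\ge C_*\vee3C_2$. Then $N_0\ge s\log(dm)$, and in setting (A) the initial estimate is used, also after symmetrization. The implicit constants in Steps 1 and 2 do not depend on $C_*$.

Write $r_t,p_t,\theta_t$ for the parameters of iteration $t<T$. They satisfy the standing assumptions of Proposition 3.5, and

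$$
p_t\le2(T-t),\qquad r_t^2\le\delta_t^2+s/m,\qquad\delta_t>\delta_*(1-\rho)^{-(T-1-t)}. \tag{11}
$$

If $L>1$, then $\bar a=a$. If $L=1$, then $\bar a\ge a$ and $\delta_t^2>s\bar a^2$. In both cases,

$$
\theta_t=\rho(\bar a\vee\delta_t/\sqrt s). \tag{12}
$$

Since $\delta_0^2/\delta_*^2\le C_2(N_0/s)^2$, we have $T\lesssim\log(eN_0/s)$, and so $sT^2\lesssim N_0$.

**Step 1: the total budget is $O(N_0)$.** Initialization costs $O(s\log(dm)+s\log N_0)$. This is $O(N_0)$, because $s\log N_0\le s\log d+N_0$. We sum the three terms of (4) separately.

*First term.* By (11), its sum is $O(sT^2+s^2/(m\delta_*^2))=O(N_0)$.

*Second term.* Put $\bar q=q(\rho\bar a)$. The definitions of $\gamma$ and $\bar a$ give

$$
d\bar q=\frac d{e^{2\gamma m\bar a^2}-1}=\frac{N_0}{L\,(e^{\gamma m\bar a^2}+1)}. \tag{13}
$$

Let $t_1$ be the number of $t<T$ with $\delta_t^2>s\bar a^2$. For $t_1\le t<T$, we have $s\bar a^2e^{1-L}<\delta_t^2\le s\bar a^2$. Hence $T-t_1\lesssim L$. There are three groups of iterations.

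- For $t<t_1$, (6) and (12) give $q(\theta_t)\le(1-\rho)^{2(t_1-1-t)}\bar q$. Also $p_t\lesssim L+t_1-t$. These iterations contribute $O(L\bar q)$ to $\sum_tp_tq(\theta_t)$.
- For $t_1\le t<t_0$, we must have $L>1$, so $\bar a=a$ and $s/m<\delta_t^2\le sa^2$. There are $O(1+m\bar a^2)$ such iterations. Each has $p_t\lesssim L$ and $q(\theta_t)=\bar q$.
- There are $O(L)$ remaining iterations, each with $p_t=2$ and $q(\theta_t)=\bar q$.

By (13), $\sum_tp_td\,q(\theta_t)\lesssim L(1+m\bar a^2)\,d\bar q\lesssim N_0$.

*Third term.* If $N_0\ge s\Lambda^2$, use $r_t^2/\theta_t^2\lesssim s$. The sum is $O(sT^2+sT\Lambda)=O(N_0)$.

If $N_0<s\Lambda^2$, then $T\lesssim\Lambda\lesssim\log d$, and

$$
\gamma m\bar a^2\ge\log(1+d/N_0)\ge\log(1+e^{\Lambda-1}/\Lambda^2)\gtrsim\Lambda .
$$

By (12), $(p_t+\Lambda)/\theta_t^2\lesssim m$. The sum is therefore at most a constant times

$$
m\sum_{t<T}(\delta_t^2+s/m)\lesssim s\log d+sT\lesssim N_0 .
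$$

For a sufficiently large constant $C_*$, the protocol thus uses at most $n$ users on every run. Each user sends one $\varepsilon$-private bit, and all computations take polynomial time. This proves (i).

**Step 2: the risk is $O(1\wedge\delta_*^2)$.** For $t\le t_0$, let $E_t$ be the event that $\|b_u-\beta\|\le\delta_u$ for all $u\le t$. Proposition 3.5(i) gives, on every run,

$$
\|b_T-b_t\|\le2\sum_{u\ge t}\delta_u=2\delta_t/\rho\qquad(t\le t_0). \tag{14}
$$

*Failed initialization.* If $m<C_2s\log d$, we are in setting (B) with $b_0=0$ and $\delta_0=1$, so $E_0$ always holds. Otherwise $\Pr(E_0^c)\le1/(mN_0)$, and the squared error is always $O(s)$ by (14). The contribution to the risk is $O(s/(mN_0))=O(1\wedge\delta_*^2)$.

*Failure in the first phase.* Let $t<t_0$. On $E_t$, (5) bounds the conditional $L_{p_t}$ norm of $b_{t+1}-\beta$ by $(1-3\rho)\delta_t\le(1-\rho)^2\delta_{t+1}$. By Markov's inequality,

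$$
\Pr(E_t\setminus E_{t+1})\le(1-\rho)^{4(T-t)} .
$$

On this event, $\|b_T-\beta\|\lesssim\delta_t$ by (14). The total contribution is at most a constant times

$$
\sum_{t<t_0}\delta_t^2(1-\rho)^{4(T-t)}=\delta_T^2\sum_{t<t_0}(1-\rho)^{2(T-t)}\lesssim\delta_T^2 .
$$

*The second phase.* Condition on a history in $E_{t_0}$. The fixed ball contains $\beta$, and all later iterates lie within $2\delta_{t_0}$ of its center. Thus (5) applies at every remaining iteration, and

$$
\|b_{t+1}-\beta\|_{L_2}\le(1-5\rho)\|b_t-\beta\|_{L_2}+2\rho\delta_t .
$$

By induction, $\|b_T-\beta\|_{L_2}\le\delta_T$. Since $\delta_T\le1\wedge\delta_*$, Step 2 follows.

**Step 3: comparison with $\Phi$.** Since $\log(1+Ld/N_0)\le LC_*\log(1+d/N)$,

$$
s\bar a^2e^{1-L}\lesssim\frac sm\log(1+d/N)\,e^{-L/2}.
$$

By (6), $L/2\ge(N/d)(e^{cma^2}-1)$ with $c=\gamma/(2C_*)$. Hence $\delta_*^2\lesssim\Phi(c)$. Returning to the value of $m$ before symmetrization changes only the constants. This proves (ii).

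For (iii), let $t'\le t_0$ be the first $t$ such that $t=T$ or $\delta_t^2\le sa^2$. For $t<t'$, (5) does not use the beta-min condition. So $E_{t'}^c$ contributes $O(\delta_*^2)$ as in Step 2. On $E_{t'}$, (14) gives $\|b_T-\beta\|^2\lesssim\delta_{t'}^2\le\delta_*^2+sa^2$. ∎

**Proof of Corollary 3.7.** In this setting, $\Phi(\kappa)\lesssim s\log d/m\lesssim1$ for every $\kappa\ge0$. We apply Theorems 2.2 and 3.6.

In (i), the exponential factor in $\Phi(c)$ is at most $e^{-\Lambda}\le s/d$. Since $\log(1+d/N)\le d/N$, the first term dominates.

In (ii), the exponential factor in $\Phi(C)$ is at least $e^{-1}$. Since $s/N\le2\log(1+d/N)$, the second term dominates.

In (iii), $\Lambda\le d/N$ gives $\log(1+d\Lambda/N)\le2\log(1+d/N)$. Run Algorithm 3 with $a$ equal to the threshold in (i), which is at most 1 for large $C_0$. Theorem 3.6(ii) gives the first rate for vectors above this threshold. Theorem 3.6(iii) gives the second rate for all other vectors. ∎

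## Appendix D. Extension to Sparse Mean Estimation

**Proof of Theorem 3.8.** Let $\bar x$ be a user's sample mean. Omit the symmetrization, and put $G=\bar x-b$ and $\Sigma=I$. The proof of Lemma 3.2 applies with $A=\Delta_J$ and $W=(\bar x-\beta)_J$.

Replace the Lasso by the vector that keeps the $s$ entries of $\bar x$ of largest magnitude. Its squared error is at most $8s\|\bar x-\beta\|_\infty^2$, which is $O(s\log d/m)$ with probability at least $0.95$. The rest of the upper bound is unchanged.

For the lower bound, use samples from $\mathcal N(\beta^0+\theta\mathbf 1_S,I_d)$. The likelihood ratios for adding one coordinate are independent, with mean one and variance $e^{m\theta^2}-1$. Hence (7) holds, and the remainder of the proof of Theorem 2.2 applies. The corollary follows from the two bounds as before. ∎
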